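\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Aging Theory Meets Task Partitioning: Exponential Repairable Systems Are IFRA up to the Median but Not in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicular cloud protects a task by replicating it and replacing the vehicles that leave. Cutting the task into more parts shortens each part but adds places where it can fail. For divisible work and independent, identically protected parts, a finer partition never hurts exactly when the time to first failure has an increasing failure rate average (IFRA). Coherent systems of independent exponential components are IFRA without repair. With repair, they have been known since 1976 to satisfy the weaker new-better-than-used (NBU) property. We settle whether IFRA survives repair. First, the survival function of every such system, started with all components up, satisfies $S(t)^{1/t}\le S(s)^{1/s}$ whenever $s<t$ and $S(s)+S(t)\ge1$. Thus IFRA holds up to the median. We prove this for a larger class, called restart-monotone, which includes repair times with decreasing failure rate and finite monotone Markov chains started at their least state. In that class the threshold is sharp. Second, IFRA fails in the tail for suitable systems of identical exponential components, whatever their positive failure and repair rates. Third, after subtracting a linear function and rescaling, the cumulative hazards of two-replica systems with unequal repair rates approximate every nonnegative superadditive function. Consequently, $n$ parts are at least as reliable as $m$ parts for all exponential systems and all workloads if and only if $m$ divides $n$.
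\end{abstract}

\begin{IEEEkeywords}
Vehicular cloud, task partitioning, repairable coherent system, time to first failure, IFRA, NBU, monotone Markov chain.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{vehicular} cloud (VC) runs applications on vehicles that may leave at any moment. The standard protection is to keep replicas and to recruit a new vehicle after each departure \cite{GFZO,Florin}. Abdisarabshali \emph{et al.} \cite{source} combine this protection with application partitioning and ask how partitioning affects reliability. They compute the mean time to failure of $n$ two-replica groups, which falls as $n$ grows.

That comparison shows only the cost of partitioning. A smaller part also finishes sooner, so it needs to survive for less time. Which effect wins depends on the shape of the failure-time distribution. This paper studies that shape for arbitrary deployments.

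\subsection{Motivations and Challenges}
Let $S(t)$ be the probability that a protected part survives for time $t$. If a workload $W$ is cut into $n$ equal and independent parts, all of them finish with probability
\begin{equation}\label{eq:Pn}
P_n(W)=S(W/n)^n .
\end{equation}
This is nondecreasing in $n$ for every $W$ exactly when $S(t)^{1/t}$ is nonincreasing, which is the \emph{increasing failure rate average} (IFRA) property. Two questions follow.
\begin{itemize}
\item[(Q1)] Is the time to first failure of a replicated system with exponential sojourn and recruitment times always IFRA?
\item[(Q2)] If not, at which reliability levels is the IFRA inequality guaranteed, and what can happen at the others?
\end{itemize}
The difficulty is recruitment. The classical proofs of IFRA use the fact that a failed component stays failed. With recruitment the state moves in both directions, and survival depends on its whole history.

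\subsection{Related Work}
\subsubsection{Redundancy in VCs}
Mean times to failure of replication strategies are derived in \cite{GFZO,Florin} for an undivided application, and in \cite{source} for groups placed on disjoint pairs of vehicles. We allow any number of replicas and any sharing of vehicles among groups.

\subsubsection{Aging without repair}
Birnbaum, Esary and Marshall \cite{BEM} proved that coherent systems of independent IFRA components are IFRA. They also proved the converse statement that every IFRA law is a limit of lifetimes of coherent systems of exponential components. Brown and Chaganty \cite{BC} proved IFRA for first-passage times of monotone Markov chains with monotone paths, a hypothesis that excludes repair.

\subsubsection{Aging with repair}
Ross \cite{Ross} proved that a coherent system of independent exponential repairable components, all initially up, has a \emph{new-better-than-used} (NBU) time to first failure. Barlow and Proschan \cite{BP} extended this to repair times with decreasing failure rate. Further NBU results, including results for dependent components, appear in \cite{CN,SS}. Stronger aging is known for special systems \cite{Chag}, and exponential approximations are given in \cite{Brown}. To our knowledge, (Q1) has remained undecided.

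\subsubsection{Tools}
Our positive result uses an inequality for runs in finitely dependent sequences. Its case $k=2$, $j=1$ is a theorem of Gandolfi, Keane and de Valk \cite{GKV}, which extends work of Katz \cite{Katz}. Our proof starts from the recursion behind the local lemma \cite{EL,Shearer}. One of our constructions adapts the fact that weighted shifts realize submultiplicative sequences as norms of powers \cite{Halmos}, together with a fast--slow limit of the type studied in \cite{Kurtz73}.

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We define restart-monotone failure times and show that they include the models of Ross and of Barlow and Proschan (Sec.~\ref{sec:model}).
\item We prove that every restart-monotone failure time is IFRA up to its median and obeys a complementary inequality beyond it. The resulting lower bound on the density is sharp in this class at every reliability level (Sec.~\ref{sec:median}).
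\item We answer (Q1) negatively, even for identical vehicles with any prescribed positive rates (Sec.~\ref{sec:identical}).
\item We prove a converse to Ross's theorem. Up to a linear term and rescaling, every nonnegative superadditive function is a limit of cumulative hazards of exponential two-replica deployments with unequal recruitment rates (Sec.~\ref{sec:universal}).
\item We translate these results into rules for partitioning under \eqref{eq:Pn} (Sec.~\ref{sec:partition}).
\end{itemize}

\section{System Model and Preliminaries}\label{sec:model}
\subsection{Deployment Model}
\begin{definition}[Deployment]
A deployment consists of finitely many \emph{positions} and a nonempty family of \emph{groups}, each replicated on a nonempty set of positions. A position is either occupied by a vehicle or vacant while a replacement is recruited. All positions are occupied at time $0$. The failure time $T$ is the first time at which all positions of some group are vacant.

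The deployment is \emph{exponential} if the positions are independent two-state Markov chains, position $i$ having departure rate $\lambda_i$ and recruitment rate $\mu_i$. It is a \emph{two-replica} deployment if every group has exactly two positions.
\end{definition}
Taking the minimal cut sets as groups shows that every coherent system is a deployment. Exponential deployments are therefore the systems of \cite{Ross}.

\subsection{Reliability Model and Problem Statement}
Write
\[
S(t)=\Pr[T>t],\qquad F(t)=1-S(t),\qquad H(t)=-\ln S(t).
\]
The time $T$ is NBU if the cumulative hazard $H$ is superadditive, that is, $H(s+t)\ge H(s)+H(t)$. It is IFRA if $H(t)/t$ is nondecreasing. IFRA implies NBU.

\begin{problem}
For $0<s<t$, determine when
\begin{equation}\label{eq:ifra}
S(t)^{1/t}\le S(s)^{1/s}
\end{equation}
is guaranteed, without knowledge of the deployment or its rates.
\end{problem}

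\subsection{Restart-Monotone Systems}
The positive result needs one property: a system that survives a stretch of random input also survives any part of that stretch when started afresh there.

\begin{definition}[Restart-Monotone]\label{def:rm}
A failure time $T$ is restart-monotone if for every $\delta>0$ there are i.i.d.\ random elements $(\xi_i)_{i\in\mathbb Z}$ and measurable sets $\mathcal L_1,\mathcal L_2,\dots$ for which the events
\[
E[a,b]=\{(\xi_{a+1},\dots,\xi_b)\in\mathcal L_{b-a}\},\qquad a<b,
\]
satisfy
\begin{enumerate}
\item $\Pr(E[a,b])=S((b-a)\delta)$;
\item $E[a,b]\subseteq E[a',b']$ almost surely whenever $a\le a'<b'\le b$.
\end{enumerate}
\end{definition}
Such a time is NBU. Indeed, $E[0,a+b]$ lies in the intersection of the independent events $E[0,a]$ and $E[a,a+b]$, and $S$ is right-continuous.

\begin{proposition}\label{prop:models}
The following times are restart-monotone.
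\begin{enumerate}
\item[(a)] The failure time of any deployment with independent positions, exponential sojourn times, and recruitment durations with nonincreasing hazard rates. This includes all exponential deployments.
\item[(b)] The failure time of any deployment driven by finitely many independent Poisson streams, each of which vacates a fixed set of positions. Every hit on a position starts its recruitment anew, and recruitment durations are independent with an arbitrary law for each position.
\item[(c)] The first entrance time into an increasing set of a stochastically monotone continuous-time Markov chain on a finite partially ordered set, started at its least element.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:models}.\end{proof}
A chain is stochastically monotone if its semigroup maps decreasing functions to decreasing functions. Cases (b) and (c) allow dependent vehicles.

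\section{Reliability Analysis up to the Median}\label{sec:median}
\subsection{A Run Inequality}
We will slide a window of length $s$ along the input and record whether a fresh system survives it. This produces a stationary sequence of events with finite range of dependence. The following lemma bounds the probability of a run in any such sequence.

\begin{lemma}[Run Inequality]\label{lem:run}
Let $k\ge1$, and let $(A_i)_{i\in\mathbb Z}$ be a stationary sequence of events such that $(A_i)_{i\le0}$ is independent of $(A_i)_{i\ge k}$. Put $g_n=\Pr(A_1\cap\dots\cap A_n)$. If $j\ge1$ and $g_1+g_j\ge1$, then
\[
g_{j+1}\le g_1^{\,1+j/k}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:run}.\end{proof}

\subsection{The Median Theorem}
\begin{theorem}[Median]\label{thm:median}
Let $T$ be restart-monotone and let $0<s<t$.
\begin{enumerate}
\item[(a)] If $S(s)+S(t)\ge1$, then $S(t)^{1/t}\le S(s)^{1/s}$. In particular, $H(t)/t$ is nondecreasing on $\{t>0:S(t)\ge1/2\}$.
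\item[(b)] If $F(s)\ge1/2$, then $F(t)^t\ge F(s)^s$.
\end{enumerate}
Consequently, at every $t>0$ where $F$ has a right derivative $f(t)$,
\begin{equation}\label{eq:density}
t\,f(t)\ \ge\ M\ln\frac1M,\qquad M=\max\{F(t),S(t)\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:median}.\end{proof}

Suppose, for example, that a system is known to have reliability $S(t)\ge1/2$ at one horizon $t$. Theorem~\ref{thm:median} gives $S(s)\ge S(t)^{s/t}$ for every shorter mission, so exponential interpolation is conservative. NBU alone gives the exponent $1/\lfloor t/s\rfloor$, which can be almost twice as large.

\subsection{Sharpness}
Consider the following \emph{hand-over system}. Every vehicle stays for exactly one time unit. One vehicle arrives at time $0$, and further vehicles arrive as a Poisson process of rate $\varepsilon$. The task moves instantly to each newcomer, and it fails if its host leaves.

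\begin{proposition}[Sharpness]\label{prop:sharp}
The hand-over system is restart-monotone, and $F(1)=e^{-\varepsilon}$. Moreover:
\begin{enumerate}
\item[(a)] Equality in \eqref{eq:density} is attained at every level $F(t)\in(0,1)$. An exponential time attains it when $F(t)\le1/2$, and the hand-over system attains it at $t=1$ when $F(1)\ge1/2$.
\item[(b)] For every $c<1$, there are a finite chain as in Proposition~\ref{prop:models}(c) and times $s<t$ with $S(s)+S(t)>c$ for which \eqref{eq:ifra} fails.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\section{Reliability Analysis in the Tail}
The hand-over system is not built from independent exponential positions, so it does not answer (Q1). We now give two constructions that do.

\subsection{Identical Vehicles}\label{sec:identical}
\begin{theorem}[Failure of IFRA]\label{thm:identical}
For every $\lambda,\mu>0$, there is an exponential deployment in which all positions have departure rate $\lambda$ and recruitment rate $\mu$, and whose failure time is not IFRA.
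\end{theorem}
\begin{proof}See Appendix~\ref{app:identical}.\end{proof}
For $\mu=0$, every deployment is IFRA \cite{BEM}. Any positive recruitment rate therefore destroys this closure property.

\subsection{A Converse to the NBU Theorem}\label{sec:universal}
Placing an exponential component in series adds a linear function to $H$. Placing $N$ independent copies of a system in series multiplies $H$ by $N$. Neither operation affects the NBU or IFRA inequalities, so it is natural to compare hazards up to these two operations.

\begin{theorem}[Universality]\label{thm:universal}
Let $G:[0,\infty)\to[0,\infty)$ be superadditive. There are exponential two-replica deployments, with cumulative hazards $H_N$, and constants $c_N\ge0$ such that
\begin{equation}\label{eq:universal}
\lim_{N\to\infty}\frac{H_N(t)-c_Nt}{N}=G(t)
\end{equation}
at every continuity point $t>0$ of $G$. In each deployment all departure rates are equal and all recruitment rates are positive.
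\end{theorem}
\begin{proof}See Appendix~\ref{app:universal}.\end{proof}
By Ross's theorem, each function $(H_N(t)-c_Nt)/N$ is superadditive. Theorem~\ref{thm:universal} shows that their nonnegative limits obey no further restriction. It is a counterpart, for repairable systems, of the converse in \cite{BEM}.

\begin{remark}
The violations of IFRA constructed for Theorems~\ref{thm:identical} and~\ref{thm:universal} occur at very small survival probabilities. We do not claim that the threshold $1/2$ is sharp within the class of exponential deployments.
\end{remark}

\section{The Effect of Partitioning}\label{sec:partition}
We return to \eqref{eq:Pn}. It assumes that work is divisible without overhead, and that the parts start afresh, fail independently and use the same protection scheme. The scheme protecting one part may itself contain many groups.

\begin{corollary}\label{cor:partition}
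Let $m<n$ be positive integers.
\begin{enumerate}
\item[(a)] For every restart-monotone scheme, $P_n(W)\ge P_m(W)$ whenever $P_m(W)\ge2^{-m}$.
\item[(b)] If $m$ divides $n$, then $P_n(W)\ge P_m(W)$ for every restart-monotone scheme and every $W$.
\item[(c)] If $m$ does not divide $n$, then $P_m(W)/P_n(W)$ is unbounded over exponential two-replica deployments and workloads $W$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:partition}.\end{proof}
Part (a) is the design rule. If each part succeeds with probability at least one half, no finer equal partition can lower the overall success probability.

\section{Conclusion and Future Work}
Repair destroys the IFRA property of exponential coherent systems, but only beyond the median. In the tail, and up to a linear term and rescaling, NBU is all that remains, even with two replicas per group. Two questions are left open. The first is the largest survival probability at which an exponential deployment can violate IFRA; our results place it in $(0,1/2]$. The second is which structures, such as voting systems with unequal rates, are IFRA at all times.

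\appendices

\section{Proof of Proposition~\ref{prop:models}}\label{app:models}
\textbf{Cases (a) and (b).} We drive the system by Poisson input and let $\xi_i$ be the input in $((i-1)\delta,i\delta]$, shifted to the origin. Let $E[a,b]$ be the event that a copy started fully occupied at time $a\delta$ has not failed by time $b\delta$. Condition 1 of Definition~\ref{def:rm} holds, and decreasing $b$ enlarges the event. It remains to show that a position vacant in a later-started copy is also vacant in an earlier-started copy.

In case (a), let $\rho_i$ be the recruitment hazard rate of position $i$. Give the position a Poisson stream of departures and an independent unit-intensity Poisson process of points $(u,y)\in\mathbb R\times(0,\infty)$. A departure is ignored if the position is vacant. A recruitment begun at time $v$ ends at the first point with $u>v$ and $y\le\rho_i(u-v)$. This gives the required laws.

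We claim that whenever the later copy is recruiting, so is the earlier copy, and the earlier copy's recruitment is at least as old. This holds when the later copy starts, and departures preserve it. Since $\rho_i$ is nonincreasing, a point that ends the older recruitment also ends the younger one. The claim follows.

In case (b), attach a recruitment duration to each hit on each position. A position is vacant exactly when it has been hit since the copy started and the duration attached to its latest hit has not elapsed. If this holds for the later copy, it holds for the earlier one.

\textbf{Case (c).} Let $K$ be the complement of the increasing set. We may assume that $K$ contains the least element $o$. If $Q_t$ is the semigroup, then the semigroup killed outside $K$ is $\lim_n(\mathbf 1_KQ_{t/n}\mathbf 1_K)^n$. Each factor preserves nonnegative decreasing functions. Hence, after the increasing set is merged into an absorbing greatest state $\dagger$, the time-$\delta$ kernel $Q$ on $K\cup\{\dagger\}$ is stochastically monotone. By Strassen's coupling theorem \cite{KKO}, for $x\le y$ there is a coupling of $Q(x,\cdot)$ and $Q(y,\cdot)$ in which the first coordinate is at most the second. Fix one for each pair.

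Start a copy $X^a$ in state $o$ at every integer time $a$. Let $\xi_b=(\xi_{b,1},\xi_{b,2},\dots)$ consist of independent uniform variables. In the step from $b-1$ to $b$, first move $X^{b-1}$ according to $Q$, using $\xi_{b,1}$. Then, for $i=2,3,\dots$, use $\xi_{b,i}$ to move $X^{b-i}$ according to the fixed coupling, conditionally on the move of $X^{b-i+1}$.

By induction, every copy is a Markov chain with kernel $Q$, and $X^{a+1}_b\le X^a_b$. A copy consults only younger copies, so $X^a_b$ is a function of $\xi_{a+1},\dots,\xi_b$, and that function depends only on $b-a$. The events $E[a,b]=\{X^a_b\ne\dagger\}$ satisfy Definition~\ref{def:rm}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:run}}\label{app:run}
Put $p=g_1$, so that $p\ge1/2$. The case $p=1$ is trivial, so assume $p<1$. Set $g_n=1$ for $n\le0$, and put $d=p-g_{j+1}$.

For $n\ge1$, the difference $g_n-g_{n+j}$ is the probability that $A_1,\dots,A_n$ all hold and at least one of $A_{n+1},\dots,A_{n+j}$ fails. Discard the conditions with indices strictly between $n-k$ and $n$. The two remaining blocks are independent, and the second has probability $d$. Thus
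\begin{equation}\label{eq:rec}
g_n-g_{n+j}\le d\,g_{n-k},\qquad n\ge1.
\end{equation}
The events $A_1,A_{1+k},A_{1+2k},\dots$ are independent, so also $g_n\le p^{n/k}$.

Suppose that the conclusion fails, that is, $d<p(1-p^{j/k})$. By continuity there is $z\in(p^{1/k},1)$ with
\[
d\le z^k(1-z^j).
\]
The sum $\Gamma=\sum_{n\ge1}g_nz^{-n}$ is finite. Multiply \eqref{eq:rec} by $z^{-n}$ and sum over $n\ge1$. Since $g_n$ is nonincreasing, the left side is
\[
(1-z^j)\Gamma+\sum_{n=1}^{j}z^{j-n}g_n\ \ge\ (1-z^j)\Big(\Gamma+\frac{g_j}{1-z}\Big).
\]
The right side is
\[
d\,z^{-k}\Big(\Gamma+\frac{1-z^k}{1-z}\Big)\ \le\ (1-z^j)\Big(\Gamma+\frac{1-z^k}{1-z}\Big).
\]
Cancelling $\Gamma$ gives $g_j\le1-z^k<1-p$. This contradicts $g_1+g_j\ge1$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:median}}\label{app:median}
Given $\delta>0$ and $k\ge1$, put $A_i=E[i-1,i-1+k]$. This event is a fixed function of $\xi_i,\dots,\xi_{i+k-1}$. Hence $(A_i)$ and $(A_i^c)$ both have the stationarity and independence required in Lemma~\ref{lem:run}, and $\Pr(A_i)=S(k\delta)$.

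\textbf{Proof of (a).} First let $t/s$ be rational, say $s=k\delta$ and $t=(k+j)\delta$. By Definition~\ref{def:rm},
\[
E[0,k+j]\subseteq A_1\cap\dots\cap A_{j+1}\quad\text{almost surely}.
\]
Thus $g_1=S(s)$ and $g_j\ge g_{j+1}\ge S(t)$, so $g_1+g_j\ge1$. Lemma~\ref{lem:run} yields
\[
S(t)\le g_{j+1}\le S(s)^{1+j/k}=S(s)^{t/s}.
\]
In general, take $t'\in(s,t)$ with $t'/s$ rational. Then $S(s)+S(t')\ge1$, so $S(t)\le S(t')\le S(s)^{t'/s}$. Let $t'\uparrow t$.

\textbf{Proof of (b).} Suppose that $q=F(k\delta)\ge1/2$. Lemma~\ref{lem:run}, applied to the complements with $j=1$, gives $\Pr(A_1^c\cap A_2^c)\le q^{1+1/k}$. Therefore
\[
F((k+1)\delta)\ge\Pr(A_1^c\cup A_2^c)\ge q\,(2-q^{1/k}).
\]
Put $y_k=-\ln F(k\delta)$, so that $0\le y_k<1$. For $x\ge0$ we have $\ln(2-e^{-x})\ge x-x^2$, because the left side has value $0$ and slope $1$ at $0$ and second derivative at least $-2$. Hence $y_{k+1}\le y_k-y_k/k+1/k^2$, that is,
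\[
k\,y_{k+1}\le(k-1)\,y_k+1/k .
\]
Take $\delta=s/k_0$ and $k_1=\lfloor t/\delta\rfloor$, and sum over $k_0\le k<k_1$. Since $-\ln F(t)\le y_{k_1}$, we get
\[
-(k_1-1)\ln F(t)\le-(k_0-1)\ln F(s)+t/s .
\]
Multiplying by $\delta$ and letting $k_0\to\infty$ gives $t\ln F(t)\ge s\ln F(s)$.

\textbf{Proof of \eqref{eq:density}.} If $S(t)>1/2$, right-continuity and (a) give $S(t+\eta)\le S(t)^{1+\eta/t}$ for small $\eta>0$. If $F(t)\ge1/2$, then (b) gives $F(t+\eta)\ge F(t)^{t/(t+\eta)}$. Differentiate at $\eta=0$ in each case.\hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Use the arrival process as input. The host of a later-started copy is never older than the host of an earlier-started copy, so the system is restart-monotone.

Let $1\le t<2$. Failure occurs by time $t$ if there is no arrival in $(0,1]$, or if an arrival in $(0,t-1]$ is followed by a unit interval without arrivals. These possibilities are disjoint, and at most one arrival can have the stated property. Hence
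\[
F(t)=e^{-\varepsilon}\big(1+\varepsilon(t-1)\big),\qquad 1\le t<2 .
\]
With $q=F(1)=e^{-\varepsilon}$, this gives $f(1)=q\ln(1/q)$. An exponential time has $tf(t)=S(t)\ln(1/S(t))$ for all $t$. This proves (a).

For (b), let $x=1-q\in(0,1/2)$. The right derivative of $H(t)/t$ at $1$ is $-\Delta(x)/x$, where
\[
\Delta(x)=-x\ln x+(1-x)\ln(1-x).
\]
The function $\Delta$ is strictly concave on $(0,1/2)$ and vanishes at both ends, so it is positive there. Thus $H(t)/t$ strictly decreases just to the right of $1$. Choose $x>c/2$, and then choose $1<s<t<2$ close to $1$. We obtain $S(s)+S(t)>c$ and a strict violation of \eqref{eq:ifra}.

Finally, replace the unit sojourn time by a sum of $r$ independent exponentials of rate $r$. The phase of the host is a chain on $\{0,\dots,r\}$ that steps up by one at rate $r$ and returns to $0$ at rate $\varepsilon$, with failure on reaching $r$. Using the same two Poisson clocks for all initial states shows that it is stochastically monotone. As $r\to\infty$ the sojourn times converge in probability to $1$, so the failure time converges in law to that of the hand-over system. Since $s$ and $t$ are continuity points of $F$, both strict inequalities hold for large $r$.\hfill$\square$

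\section{Proof of Theorem~\ref{thm:identical}}\label{app:identical}
Rescale time so that $\lambda=1$. An initially occupied position is occupied at time $u$ with probability
\[
a(u)=\frac{\mu+e^{-(1+\mu)u}}{1+\mu}.
\]
Put $\gamma(u)=u+\ln a(u)$. Then $\gamma(0)=\gamma'(0)=0$, and $\gamma''>0$ because $\mu>0$. In particular $\gamma'(1)>\gamma(1)>0$, so we can fix a positive integer $c$ with
\begin{equation}\label{eq:c}
\frac{c\,\gamma'(1)}{c+\gamma'(1)}>\gamma(1).
\end{equation}
Let $\kappa=\frac12\min_{[0,1]}\gamma''>0$. Since $(\gamma(u)/u)'=u^{-2}\int_0^uv\gamma''(v)\,dv\ge\kappa$, the function $\gamma(u)/u$ is increasing and
\begin{equation}\label{eq:kappa}
\gamma(u)/u\le\gamma(1)-\kappa(1-u),\qquad0<u\le1 .
\end{equation}

\subsection{The deployment}
Take disjoint sets $X$, $Y$ and $C$ of $cN$, $N$ and $K$ positions. The system works when at least one of the following holds:
\begin{itemize}
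\item[(W1)] all of $X$ is occupied, and at least $a(1)K$ positions of $C$ are occupied;
\item[(W2)] all of $Y$ is occupied, and at most one position of $X$ is vacant.
\end{itemize}
This condition is monotone, so its minimal cut sets define a deployment.

The set $C$ acts as a clock. Define an idealized system, with survival function $S_*$ and cumulative hazard $H_*$, by replacing the condition on $C$ with the condition that the time is less than $1$. We claim that for fixed $N$ and $t>1$,
\begin{equation}\label{eq:clock}
S(t)\to S_*(t)\qquad\text{as }K\to\infty .
\end{equation}
By the law of large numbers for Markov population processes \cite{Kurtz70}, the occupied fraction of $C$ converges in probability to $a(\cdot)$, uniformly on $[0,t]$. The function $a$ is strictly decreasing. So, for small $\eta>0$ and with probability tending to one, the condition on $C$ holds throughout $[0,1-\eta]$ and fails throughout $[1+\eta,t]$. On this event the two systems survive to time $t$ together, unless $X\cup Y$ has a transition in $[1-\eta,1+\eta]$. That has probability $O(\eta)$, which proves \eqref{eq:clock}.

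\subsection{The idealized system at time one}
For $b\in\{0,1\}$, let $\pi_b$ be the probability that the idealized system survives $[0,1]$ and has $b$ vacant positions of $X$ at time $1$. From time $1$ onward it needs (W2). Its cumulative hazard and its right hazard rate at time $1$ are therefore
\begin{equation}\label{eq:hstar}
H_*(1)=-\ln(\pi_0+\pi_1),\qquad h_*=N+(cN-1)\frac{\pi_1}{\pi_0+\pi_1}.
\end{equation}

On a surviving path, the number of vacancies in $X$ alternates between $0$ and $1$. Consider such a path with $n$ returns to $0$ and final value $b$. It has $2n+b$ jumps. Let $u_0,\dots,u_n$ be the lengths of its periods at $0$, and let $w=1-\sum_iu_i$ be its total time at $1$. The density of its jump times is
\[
(cN)^{n+b}\mu^n\exp\big(-cN+(1-\mu)w\big).
\]
Given this path, the system survives exactly when all of $Y$ is occupied during the periods at $1$ and at time $1$. By the Markov property, this has probability
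\[
\Big(e^{-w}\prod_ia(u_i)\Big)^N=\exp\Big(-N+N\sum_i\gamma(u_i)\Big).
\]
Thus $\pi_b=e^{-N(c+1-\gamma(1))}\sum_{n\ge0}I_{n,b}$, where
\[
I_{n,b}=(cN)^{n+b}\mu^n\int\exp\Big((1-\mu)w-N\Big[\gamma(1)-\sum_i\gamma(u_i)\Big]\Big)
\]
and the integral runs over the ordered jump times in $[0,1]$.

Let $u^*=\max_iu_i$. The monotonicity of $\gamma(u)/u$ and \eqref{eq:kappa} give
\[
\sum_i\gamma(u_i)\le\gamma(u^*)/u^*\le\gamma(1)-\kappa(1-u^*).
\]
There are $n+1$ choices for the longest period at $0$. For each choice, use the lengths of the other $2n+b$ periods as integration variables. They sum to $1-u^*$, so
\[
I_{n,b}\le e\,(n+1)\frac{(cN)^{n+b}\mu^n}{(\kappa N)^{2n+b}}
=e\,(n+1)\Big(\frac c\kappa\Big)^b\Big(\frac{c\mu}{\kappa^2N}\Big)^n .
\]
Hence $\sum_{n\ge1}I_{n,b}=O(1/N)$. Also $I_{0,0}=1$. Substituting $w=v/N$ and using dominated convergence gives
\[
I_{0,1}=cN\int_0^1e^{(1-\mu)w-N[\gamma(1)-\gamma(1-w)]}\,dw\ \longrightarrow\ \frac{c}{\gamma'(1)} .
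\]

\subsection{Conclusion of the proof}
Inserting these limits in \eqref{eq:hstar}, we obtain
\[
\lim_{N\to\infty}\frac{H_*(1)-h_*}{N}
=c-\gamma(1)-\frac{c^2}{c+\gamma'(1)}
=\frac{c\,\gamma'(1)}{c+\gamma'(1)}-\gamma(1),
\]
which is positive by \eqref{eq:c}. Fix $N$ with $h_*<H_*(1)$. On $[1,\infty)$ the function $S_*$ is the survival function of a finite homogeneous Markov chain, so it is smooth there. The right derivative of $H_*(t)/t$ at $1$ is $h_*-H_*(1)<0$. Hence there are $1<s<t$ with $H_*(t)/t<H_*(s)/s$. By \eqref{eq:clock}, the deployment satisfies the same inequality for large $K$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}
\subsection{A two-replica deployment that acts as a weighted shift}
Take positions $x_1,\dots,x_k,y_1,\dots,y_k$, with one group on $\{x_i,y_l\}$ for each $l\le i$. All departure rates equal $\lambda$. Position $y_l$ has recruitment rate $\mu_l>0$. For now, the positions $x_i$ have recruitment rate $0$.

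\begin{lemma}\label{lem:shift}
As $\lambda\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$,
\[
e^{k\lambda t}S(t)\ \longrightarrow\ Z(t):=\sum_{n=0}^{k}\frac{t^n}{n!}\sum_{i=0}^{k-n}\mu_{i+1}\cdots\mu_{i+n},
\]
where an empty product equals $1$.
\end{lemma}
\begin{proof}
For $0\le j\le k$, put $V_j=\{y_1,\dots,y_j,x_{j+1},\dots,x_k\}$. Each $V_j$ meets every group. Conversely, suppose that the set $U$ of occupied positions meets every group, and let $j$ be the largest index with $x_j\notin U$, or $0$ if there is none. Then $U\supseteq V_j$. So the working states are the supersets of the $V_j$, and those of size $k$ are exactly the $V_j$.

On functions of the working states, the killed generator is $\lambda D+R$. Here $D$ describes departures at unit rate, with killing, and $R$ describes recruitments. Put $B_u=e^{ku}e^{uD}$. Under departures alone the occupied set only shrinks, so
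\[
(B_uv)(U)=\sum_{\substack{U'\subseteq U\\U'\text{ working}}}e^{-u(|U'|-k)}(1-e^{-u})^{|U|-|U'|}\,v(U').
\]
Thus $\sup_{u\ge0}\|B_u\|<\infty$, and $B_u\to\Pi$ as $u\to\infty$, where
\[
(\Pi v)(U)=\sum_{j:\,V_j\subseteq U}v(V_j).
\]

Iterating Duhamel's formula gives
\[
e^{k\lambda t}e^{t(\lambda D+R)}=\sum_{n\ge0}t^n\int B_{\lambda tu_0}RB_{\lambda tu_1}\cdots RB_{\lambda tu_n}\,du_1\cdots du_n ,
\]
where the integral is over $u_i\ge0$ with $u_0+\dots+u_n=1$, a region of volume $1/n!$. By dominated convergence, the sum tends to $\sum_n\frac{t^n}{n!}\Pi(R\Pi)^n$, uniformly on compact subsets of $(0,\infty)$.

For $l>j$, the set $V_j\cup\{y_l\}$ contains $V_j$. It contains $V_{j+1}$ exactly when $l=j+1$, and it contains no other $V_i$. Therefore
\[
(R\Pi v)(V_j)=\sum_{l>j}\mu_l\big[(\Pi v)(V_j\cup\{y_l\})-(\Pi v)(V_j)\big]=\mu_{j+1}v(V_{j+1})
\]
for $j<k$, and $(R\Pi v)(V_k)=0$. It follows that $((R\Pi)^n\mathbf1)(V_i)$ equals $\mu_{i+1}\cdots\mu_{i+n}$ if $i+n\le k$, and $0$ otherwise. The initial state contains every $V_i$, so applying $\Pi$ there sums over $i$. This gives $Z(t)$.
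\end{proof}

\subsection{Choice of the rates}
A nonnegative superadditive function $G$ is nondecreasing and has $G(0)=0$. Set $k=N^3$ and
\[
\mu_l=N^2\exp\Big(-N\Big[G\Big(\frac l{N^2}\Big)-G\Big(\frac{l-1}{N^2}\Big)\Big]\Big).
\]
The products telescope, and superadditivity gives
\[
\mu_{i+1}\cdots\mu_{i+n}=N^{2n}e^{-N[G((i+n)/N^2)-G(i/N^2)]}\le N^{2n}e^{-NG(n/N^2)},
\]
with equality for $i=0$. Let $J$ be Poisson with mean $N^2t$, and put
\[
\Phi_N(t)=\mathbb E\big[e^{-NG(J/N^2)}\mathbf1_{\{J\le k\}}\big].
\]
Then
\begin{equation}\label{eq:sandwich}
\Phi_N(t)\le e^{-N^2t}Z(t)\le(k+1)\Phi_N(t).
\end{equation}

Fix $0<\eta<t$. Chernoff's bound gives $\Pr[|J/N^2-t|>\eta]\le2e^{-\beta N^2}$ for some $\beta=\beta(t,\eta)>0$. For $N\ge t+\eta$, monotonicity of $G$ yields
\[
(1-2e^{-\beta N^2})\,e^{-NG(t+\eta)}\le\Phi_N(t)\le e^{-NG(t-\eta)}+2e^{-\beta N^2}.
\]
Letting $N\to\infty$ and then $\eta\to0$ shows that $-N^{-1}\ln\Phi_N(t)\to G(t)$ at every continuity point $t>0$.

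By Lemma~\ref{lem:shift}, we can choose $\lambda=\lambda_N\ge1$ so that $e^{k\lambda t}S(t)/Z(t)\in[1/2,2]$ for all $t\in[1/N,N]$. The survival function is jointly continuous in time and in the rates. So we can give the positions $x_i$ a small positive recruitment rate and keep this ratio in $[1/3,3]$. Let $H_N$ be the cumulative hazard of the resulting deployment, and put $c_N=k\lambda_N-N^2\ge0$. By \eqref{eq:sandwich},
\[
\big|H_N(t)-c_Nt+\ln\Phi_N(t)\big|\le\ln\big(3(N^3+1)\big),\qquad t\in[1/N,N].
\]
Dividing by $N$ proves \eqref{eq:universal}.\hfill$\square$

\section{Proof of Corollary~\ref{cor:partition}}\label{app:partition}
In (a), the hypothesis says that $S(W/m)\ge1/2$. Theorem~\ref{thm:median}(a), with $s=W/n$ and $t=W/m$, gives $S(W/m)^m\le S(W/n)^n$.

In (b), repeated use of the NBU inequality gives $S(W/m)\le S(W/n)^{n/m}$.

For (c), apply Theorem~\ref{thm:universal} to the superadditive function $G(t)=\lfloor t\rfloor$, and take $W=n+\frac12$. Neither $W/m$ nor $W/n$ is an integer, so both are continuity points of $G$. The linear terms cancel, and
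\[
\frac1N\ln\frac{P_m(W)}{P_n(W)}=\frac{nH_N(W/n)-mH_N(W/m)}{N}\ \longrightarrow\ n-m\Big\lfloor\frac nm\Big\rfloor .
\]
The limit is positive when $m$ does not divide $n$.\hfill$\square$

\end{document}
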